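# How much do betweenness variables gain in linear arrangement bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear programs in betweenness variables give markedly better bounds for Minimum Linear Arrangement on small benchmark instances than those in distance variables. We show that, for the standard inequalities, the gain is at most an absolute constant factor on every graph. Every metric satisfying the star inequalities can be disaggregated, at constant loss, into a betweenness vector satisfying all star inequalities and all valid inequalities on at most four vertices. If the pentagonal inequalities of the cut polytope are added, the gain becomes unbounded. The construction also shows that the distance relaxation has integrality gap $O(\log h)$ on graphs without a $K_h$ minor.

**Keywords** Linear arrangement problem · Betweenness polytope · Spreading metrics · Integrality gap

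**Mathematics Subject Classification** 90C27 · 90C57 · 68W25

## 1 Introduction

An instance of Minimum Linear Arrangement (MinLA) is a graph $G=(V,E)$ with $n$ vertices and edge weights $c_{ij}\ge 0$. One seeks a bijection $\psi:V\to\{1,\dots,n\}$ that minimizes $\sum_{\{i,j\}\in E}c_{ij}|\psi(i)-\psi(j)|$.

Two kinds of *Linear Programming* (LP) relaxation have been successful in computing lower bounds. The first has a variable for the distance between two vertices and rests mainly on star inequalities. It is the spreading metric relaxation of [12,18], made practical by Caprara, Letchford and Salazar [5]. The second, due to Caprara, Oswald, Reinelt, Schwarz and Traversi [6], splits each distance into a sum of variables that record which vertices lie between the two ends. On the 24 benchmark instances with at most 100 vertices, the bounds of [5] leave an average gap of about 7.5%, whereas the root bound of [6] is optimal in 20 cases.

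These experiments raise the question of how large the ratio between the two bounds can be. Known results only confine it to $O(\log n)$, the integrality gap of the distance relaxation [18]. One might expect the ratio to grow. A betweenness vector supplies a spreading metric on every subset of the vertices, and these metrics add up over disjoint subsets. A single spreading metric has no such structure in evidence.

In this paper we prove that the ratio is bounded by an absolute constant. This holds for a relaxation that contains the triangle equations and the path, cycle, star, projected triangle and projected star inequalities of [6]. We also exhibit a limit to this phenomenon: with the pentagonal inequalities of the cut polytope, the ratio is unbounded. As a by-product, the distance relaxation has constant integrality gap on planar graphs, where the bound of Rao and Richa [18] is $O(\log\log n)$. Our constants are large, so the results concern growth rates and do not conflict with the experiments.

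Section 2 defines the relaxations and states the results. Section 3 studies the structure of a spreading metric, and Sect. 4 uses it to define a rule for ordering vertices. The bounds are compared in Sect. 5.

Throughout, $G$ is connected, $n\ge3$, and $\mathrm{LA}(G)$ is the optimal value. The polytope $P_{\mathrm{BTW}}(K_n)$ is the convex hull of the betweenness vectors of all arrangements of $n$ vertices. Constants hidden in $O(\cdot)$ are absolute.

## 2 The relaxations

### 2.1 Distance variables

A *spreading metric* is a metric $d$ on $V$ that satisfies the star inequalities

$$\sum_{i\in S}d_{oi}\ \ge\ \left\lfloor (|S|+1)^2/4\right\rfloor,\qquad o\in V,\ S\subseteq V\setminus\{o\}. \tag{1}$$

In particular, $d_{ij}\ge1$ for $i\ne j$. Let $\mathrm{Dist}(G)$ be the minimum of $\sum_{\{i,j\}\in E}c_{ij}d_{ij}$ over all spreading metrics. This is the bound given by the projected star inequalities of [5].

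### 2.2 Betweenness variables

For distinct $i,k,j\in V$, the variable $x_{ikj}=x_{jki}$ indicates that $k$ lies between $i$ and $j$. The associated distances are

$$d^x_{ij}:=1+\sum_{k\in V\setminus\{i,j\}}x_{ikj}.$$

Let $R_n$ be the set of vectors $x$ with two properties. First, the restriction of $x$ to any three or four vertices lies in $P_{\mathrm{BTW}}(K_3)$ or $P_{\mathrm{BTW}}(K_4)$, respectively. Second, $x$ satisfies the star inequalities

$$\sum_{i\in S}\ \sum_{j\in S\setminus\{i\}}x_{oji}\ \ge\ \left\lfloor (|S|-1)^2/4\right\rfloor,\qquad o\in V,\ S\subseteq V\setminus\{o\}. \tag{2}$$

Let $\mathrm{Btw}(G)$ be the minimum of $\sum_{\{i,j\}\in E}c_{ij}d^x_{ij}$ over $R_n$.

The first property gives $0\le x\le1$ and

$$x_{ikj}+x_{ijk}+x_{jik}=1, \tag{3}$$

$$x_{ikj}\le x_{ikh}+x_{hkj},\qquad x_{ikj}+x_{ikh}+x_{hkj}\le2. \tag{4}$$

For fixed $k$, the inequalities (4) imply all cycle inequalities of the cut polytope [3], including the path inequalities. Hence the projected triangle and projected star inequalities of [6] hold as well, and the bound obtained from all these classes is at most $\mathrm{Btw}(G)$. We do not cover general rank inequalities, or the feasibility inequalities that [6] adds at infeasible integer points.

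Every inequality valid for the cut polytope yields one in the betweenness variables [6, Proposition 4]. The simplest ones not implied by (4) are the *pentagonal inequalities* [11]. For six distinct vertices $k,a_1,a_2,b_1,b_2,b_3$ they read

$$x_{a_1ka_2}+x_{b_1kb_2}+x_{b_1kb_3}+x_{b_2kb_3}\ \le\ \sum_{i=1}^2\sum_{j=1}^3x_{a_ikb_j}. \tag{5}$$

Amaral [1] uses inequalities of this form for single-row facility layout. Let $\mathrm{Btw}^+(G)$ be the bound obtained by adding (5) to $R_n$.

### 2.3 Results and earlier work

**Theorem 1** *There is an absolute constant $C$ such that, for every spreading metric $d$, some $x\in R_n$ satisfies $d^x_{ij}\le C\,d_{ij}$ for all $i\ne j$. Moreover, every weighted graph $G$ satisfies*
$$\mathrm{Dist}(G)\le \mathrm{Btw}(G)\le C\cdot\mathrm{Dist}(G).$$

**Theorem 2** *For every integer $J\ge1$ there is a graph $G$ with unit weights such that $\mathrm{Btw}^+(G)\ge\frac1{24}(4/3)^J\,\mathrm{Dist}(G)$.*

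Together, these theorems show that $\mathrm{Btw}^+(G)/\mathrm{Btw}(G)$ is also unbounded.

**Theorem 3** *If $G$ has no $K_h$ minor, where $h\ge3$, then $\mathrm{LA}(G)\le O(\log h)\cdot\mathrm{Dist}(G)$.*

The distance relaxation has integrality gap $\Omega(\log n)$ on bounded-degree expanders (see, e.g., [2]). So Theorem 3 is tight, and the vector $x$ of Theorem 1 cannot in general be an average of arrangements.

Rao and Richa [18] proved the upper bounds $O(\log n)$ in general and $O(\log\log n)$ for planar graphs. Semidefinite programming gives the approximation ratio $O(\sqrt{\log n}\log\log n)$ [7,13], recently improved to $O(\sqrt{\log n})$ by a reduction to tournaments [14]. The flow metrics of [4] are another extended formulation that implies spreading. We know of no earlier constant-factor converse for betweenness variables.

Several ingredients of the proofs are borrowed. Ordering by the distance from a center comes from [18]. The charts of Sect. 3 adapt the maximal function, Whitney and stopping-time arguments of harmonic analysis, as in [10]. Cutting off an accumulated load at a constant is in the spirit of [15]. Obtaining LP solutions from consistent local distributions of cuts is familiar from [8], and the use of complete bipartite metrics at many scales from [17].

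## 3 The structure of a spreading metric

The usual rounding of a spreading metric partitions it at every scale and pays for each scale separately. We shall assign to each point a price for being cut at each scale. The price is small when nearby vertices can be sorted by their distance from a common center. The main result of this section is that every path contains many points whose total price is bounded. It is therefore enough to cut at such points.

### 3.1 Subdivision

Fix $G$ and a spreading metric $d$. Form an unweighted graph $X$ by replacing each edge $\{i,j\}$ with a path of $\lceil 8d_{ij}\rceil\le9d_{ij}$ edges. We call the points of $X$ *nodes* and reserve the word *vertex* for members of $V$. The distance $\delta$ in $X$ satisfies $\delta\ge8d$ on $V$.

Let $\mu(z,r)$ be the number of vertices within distance $r$ of the node $z$. Then

$$\mu(z,r)\le r\qquad\text{for } r\ge1. \tag{6}$$

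Indeed, if there are $q+1\ge2$ such vertices, then by (1) two of them have $d$-distance at least $(q+2)/4$. Thus $2r\ge2(q+2)$.

The *scales* are the powers of two $1,2,\dots,s_{\max}$, where $s_{\max}$ is the first one that is at least the diameter of $X$. For a scale $s$, put

$$\Theta(z,s):=s\cdot\max\{\mu(z,R)/R^2:\ R\ge s \text{ a scale}\}\ \in(0,1].$$

We have $\mu(z,2^js)\le4^js\,\Theta(z,s)$ for all integers $j\ge0$. Summing over dyadic annuli gives

$$\sum_{k\in V}e^{-\delta(z,k)/(2s)}=O\big(s\,\Theta(z,s)\big). \tag{7}$$

We use the following covering fact twice.

**Observation 1** *Let $T$ be a finite set of integers, and let $u_t\ge1$ for $t\in T$. There is $T'\subseteq T$ such that the intervals $[t-u_t,t+u_t]$, $t\in T'$, are disjoint and $\sum_{t\in T'}u_t\ge|T|/5$.*

*Proof* Select disjoint intervals greedily by nonincreasing length. Every member of $T$ is within $2u_t$ of some selected $t$, and at most $4u_t+1\le5u_t$ integers are that close to $t$. □

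### 3.2 Charts

A *candidate* is a pair $B=(v_B,r_B)$ of a node and a scale such that $\Theta(v_B,r_B)=\mu(v_B,r_B)/r_B$. Denote this number by $\theta_B$. We call $r_B$ the *radius* of $B$. The *core* of $B$ consists of the $\theta_Br_B$ vertices within distance $r_B$ of $v_B$. The *level* of a node $z$ is $\ell_B(z):=\delta(v_B,z)$.

Let $\kappa:=2^{13}$. An integer $t\in[2r_B,4r_B]$ is a *good level* of $B$ if

$$|\{k\in V:\ |\ell_B(k)-t|\le u\}|\le\kappa\,\theta_B\,u\qquad\text{for all real } u\in[1,16r_B]. \tag{8}$$

**Observation 2** *Every candidate $B$ has at least $r_B$ good levels.*

*Proof* For each integer $t\in[2r_B,4r_B]$ that is not good, choose $u_t$ violating (8), and apply Observation 1. All vertices counted have level at most $20r_B$. The number of such $t$ is therefore at most
$$\frac{5\,\mu(v_B,32r_B)}{\kappa\,\theta_B}\le\frac{5\cdot2^{10}\,r_B}{\kappa}<r_B. \qquad\square$$

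For an integer $t$, let $\rho_B(t)$ be the larger of $1$ and the distance from $t$ to the nearest good level. For a node $z$, write $\rho_B(z):=\rho_B(\ell_B(z))$. This function is 1-Lipschitz, and

$$\rho_B(v_B)\le4r_B,\qquad \ell_B(z)\le4r_B+\rho_B(z). \tag{9}$$

Scan the candidates by nonincreasing radius. Keep $(v,r)$ unless a previously kept candidate $B$ has $\rho_B(v)\le12r$. The candidates kept are the *charts*.

**Observation 3** *For each node $z$ and scale $s$, at most one chart $B$ satisfies*
$$r_B\ge s\quad\text{and}\quad\rho_B(z)\le4s. \tag{10}$$
*Moreover, distinct charts of equal radius have disjoint cores.*

*Proof* Let $B$ be kept before $B'=(v',r')$. If both satisfy (10), then $\delta(z,v')\le8r'$ by (9), and so $\rho_B(v')\le12r'$. If they have equal radii and their cores meet, then $\rho_B(v')\le4r'+2r'$. In both cases $B'$ would have been discarded. □

### 3.3 Prices

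Call $(z,s)$ *flat* if some chart $B$ satisfies (10), and *rough* otherwise. Its *price* is

$$p(z,s):=\begin{cases}\theta_B\,\rho_B(z)/(4s)&\text{if $(z,s)$ is flat with chart $B$},\\ \Theta(z,s)&\text{if $(z,s)$ is rough}.\end{cases}$$

All prices lie in $(0,1]$.

**Proposition 1** *For every $(z,s)$ there is a chart $B$ with $r_B\ge s$, $\ell_B(z)\le16r_B$ and*
$$p(z,s)=O\left(\theta_B\min\left\{\frac{s}{\rho_B(z)},\frac{\rho_B(z)}{s}\right\}\right). \tag{11}$$

*Proof* If $(z,s)$ is flat, its own chart has these properties. Otherwise, let the scale $R\ge s$ attain the maximum that defines $\Theta(z,s)$. Then $(z,R)$ is a candidate. Whether it was kept or discarded, some chart $B$ has $r_B\ge R$ and $\rho_B(z)\le12R$. By (9), $\ell_B(z)\le16r_B$.

The vertices within distance $R$ of $z$ have levels within $13R$ of one good level of $B$. Hence (8) gives $\mu(z,R)\le13\kappa\theta_BR$, and
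$$p(z,s)\le13\kappa\,\theta_B\,s/R\le156\kappa\,\theta_B\,s/\rho_B(z).$$
Roughness implies $\rho_B(z)>4s$, so this is (11). □

Fix one such chart for each $(z,s)$, and say that it *pays* for $(z,s)$.

**Observation 4** *Fix a node $z$.*

*(i) The prices at $z$ paid by one chart $B$ sum to $O(\theta_B)$.*

*(ii) For any scale $\sigma$, the prices $p(z,s)$ with $s\le\sigma$ that are paid by charts of radius at least $\sigma$ sum to $O(1)$.*

*Proof* For (i), sum the two geometric series in (11). For (ii), Observation 3 shows that at most one chart of radius at least $\sigma$ has $\rho_B(z)\le4\sigma$, and it pays $O(1)$ by (i). A price $p(z,s)$ paid by any of the others is $O(s/\sigma)$ by (11). □

### 3.4 Available nodes

For an integer $w\ge1$, define
$$P(z,w):=\sum_{\text{scales } s\le w}p(z,s),\qquad A_w:=\{z:\ P(z,w)\le\Lambda\},$$
where $\Lambda$ is a constant. We call the nodes of $A_w$ *available* at width $w$.

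**Proposition 2** *There is an absolute constant $\Lambda$ such that, for every integer $w\ge1$, every path in $X$ whose ends are at distance at least $w$ contains at least $w/210$ nodes of $A_w$.*

*Proof* If $w<32$, every node is available as soon as $\Lambda\ge5$. Assume $w\ge32$, and let $\sigma$ be the scale with $w/64<\sigma\le w/32$. Since $P(z,w)\le P(z,\sigma)+5$, it suffices to find $w/210$ nodes of the path with $P(z,\sigma)=O(1)$.

Let $a$ be the first node of the path. Let $\gamma$ be the initial segment that ends at the first node at distance $w$ from $a$. For $t=0,\dots,w$, choose $z_t\in\gamma$ with $\delta(a,z_t)=t$.

Call a chart $B$ *small* if $r_B<\sigma$. By Observation 4(ii), the other charts contribute $O(1)$ to $P(z,\sigma)$ at every node. A small chart is

- *central* if $\delta(v_B,\gamma)\le2r_B$,
- *peripheral* if $2r_B<\delta(v_B,\gamma)\le17r_B$,
- *near* $t$ if $\ell_B(z_t)\le17r_B$.

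Every chart near some $t$ is central or peripheral.

We first bound the effect of the peripheral charts. A vertex $k$ in the core of a peripheral chart $B$ satisfies $r_B<\delta(k,\gamma)\le18r_B$. This leaves at most five possible radii, so $k$ lies in at most five peripheral cores by Observation 3. Also $\delta(a,k)\le w+18\sigma\le2w$. By (6),
$$\sum_{B\text{ peripheral}}\theta_Br_B\le10w.$$
Let $F(t)$ be the sum of $\theta_B$ over the peripheral charts near $t$. A chart $B$ is near at most $35r_B$ values of $t$, so $\sum_tF(t)\le350w$. The set $T:=\{t:F(t)\le700\}$ therefore has at least $w/2$ members.

We claim that for each $t\in T$ there is $u_t\ge1$ such that at least $u_t$ nodes $y\in\gamma$ satisfy
$$\delta(y,z_t)\le21u_t\quad\text{and}\quad P(y,\sigma)=O(1). \tag{12}$$

Suppose that no central chart is near $t$. Every small chart that pays at $z_t$ is near $t$, hence peripheral. By Observation 4(i), these charts pay $O(F(t))=O(1)$ in total. We take $u_t=1$ and $y=z_t$.

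Otherwise, let $B$ be a central chart near $t$ of largest radius, and put $u_t=u:=r_B$. Some node of $\gamma$ has level at most $2u$ in $B$, and one end of $\gamma$ has level at least $w/2>4u$. Thus $\gamma$ meets every good level of $B$. By Observation 2 this gives at least $u$ nodes $y$, all within distance $21u$ of $z_t$. For such a node we split the scales $s\le\sigma$ into three ranges.

- If $s\le u$, then $(y,s)$ is flat with chart $B$, because $\rho_B(y)=1$. Its price is at most $1/(4s)$.
- There are at most four scales with $u<s<32u$, each of price at most $1$.
- If $s\ge32u$ and a small chart $B'$ pays for $(y,s)$, then $\ell_{B'}(z_t)\le16r_{B'}+21u\le17r_{B'}$. So $B'$ is near $t$, and it is peripheral by the choice of $B$. These charts pay $O(F(t))$ in total.

This proves the claim. Choose $\Lambda$ to exceed the absolute bound in (12) by $5$.

Finally, apply Observation 1 to $T$ with the numbers $21u_t$. We obtain $T'$ with $\sum_{t\in T'}u_t\ge w/210$. Since $\delta(z_t,z_{t'})\ge|t-t'|$, the nodes supplied by (12) for different members of $T'$ are distinct. □

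Give an edge of $X$ length $1$ if it has an end in $A_w$, and length $0$ otherwise. Let $\delta_w$ be the resulting shortest-path semimetric. Then

$$\delta_w(y,z)\ \ge\ \frac{w}{420}\left\lfloor\frac{\delta(y,z)}{w}\right\rfloor. \tag{13}$$

To see this, split a simple path from $y$ to $z$ at its first nodes at distance $w,2w,\dots$ from $y$. Each complete piece contains at least $w/210$ available nodes, and hence at least $w/420$ edges of length $1$.

## 4 Ordering by keys

A *key* is a random function from a set of nodes to a linearly ordered set. We shall compare nodes lexicographically by a sequence of independent keys.

### 4.1 Chart keys

Fix a chart $B$ of radius $r$. Put $t_0:=0$, $w_i:=\lceil\rho_B(t_i)/4\rceil$ and $t_{i+1}:=t_i+w_i$. Stop at the first index $q$ with $t_q\ge5r$. Since $\rho_B\le4r$ on $[0,6r]$, we have $w_i\le r$ and $t_q\le6r$. For $i<q$ and $t\in[t_i,t_{i+1}]$, the Lipschitz property gives

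$$w_i\le\max\{1,3w_i-3\}\le\rho_B(t)\le5w_i. \tag{14}$$

In particular, consecutive widths differ by a factor of at most $5$.

For $0\le i<q$, choose $U_i$ uniformly in $[0,w_i/420)$. Let $S_i$ be the set of nodes within $\delta_{w_i}$-distance $U_i$ of $\{z:\ell_B(z)\le t_i\}$. By (13),

$$\{z:\ell_B(z)\le t_i\}\subseteq S_i\subseteq\{z:\ell_B(z)<t_{i+1}\}. \tag{15}$$

The *chart key* is $g_B(z):=|\{i<q:z\notin S_i\}|$. A node with level in $[t_i,t_{i+1}]$ has key $i$ or $i+1$. If $S_i$ separates two adjacent nodes, then both have their levels in this interval.

**Observation 5** *Let $y$ be a node with $\rho_B(y)\le4r$.*

*(i) If $\rho_B(y)>r/8$, then $\sum_{k\in V}e^{-\delta(y,k)/(2r)}=O(\theta_B\rho_B(y))$.*

*(ii) If $\rho_B(y)\le r/8$, then $\ell_B(y)\in[t_i,t_{i+1}]$ for some $i<q$. For any such $i$, all vertices $k$ with $g_B(k)\in\{i,i+1\}$ lie in a nonrandom set of size $O(\theta_B\rho_B(y))$.*

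*Proof* For (i), we have $\delta(y,v_B)\le8r$ by (9), and we apply (7) at $(v_B,r)$.

For (ii), (9) gives $\ell_B(y)\le4r+r/8<t_q$, so $i$ exists. By (14), $t_{i+1}\le\ell_B(y)+\rho_B(y)<5r$, so $i+1<q$. If $g_B(k)\in\{i,i+1\}$, then (15) gives $t_{i-1}\le\ell_B(k)<t_{i+2}$, where $t_{-1}:=0$. Hence $|\ell_B(k)-\ell_B(y)|\le6w_i\le6\rho_B(y)$. By (8), at most $7\kappa\theta_B\rho_B(y)$ vertices satisfy this inequality. □

### 4.2 The length of an edge

Let $Q$ be a set of nodes and let $\beta\ge1$. *Scale keys with parameter $\beta$* on $Q$ are keys $f_s$, one for each scale, such that all $y,z\in Q$ satisfy

$$\Pr[f_s(y)\ne f_s(z)]\le\beta\,\delta_s(y,z)/s, \tag{16}$$

$$\Pr[f_s(y)=f_s(z)]\le e^{1-\delta(y,z)/s}. \tag{17}$$

We let $f_{2s_{\max}}$ be constant, and it too satisfies (17).

Order $Q$ by the following sequence of keys. For $s=s_{\max},\dots,2,1$, list the chart keys of radius $s$ in a fixed order, followed by $f_s$. End with a fixed injective numbering of the nodes of $X$. Each chart key, and the final numbering, is multiplied by its own uniform random sign. All keys and signs are independent.

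**Proposition 3** *Let $\{z,z'\}$ be an edge of $X$. For each $k\in V\setminus\{z,z'\}$, order $\{z,z',k\}$ by this rule, using any scale keys with parameter $\beta$ on that triple. Then*
$$\sum_k\Pr[k\text{ lies between }z\text{ and }z']=O(\beta).$$

*Proof* Consider the first key on which $z$ and $z'$ differ. A vertex between them ties with both on all earlier keys, and lies weakly between them on this key. We bound the contribution of each kind of key.

*The final numbering.* Here $k$ ties with $z$ on $f_1$. By (17) and (7), the contribution is $O(1)$.

*Scale keys.* The key $f_s$ can separate $z$ from $z'$ only if some $y\in\{z,z'\}$ lies in $A_s$. It then does so with probability at most $\beta/s$, independently of the earlier keys. We claim that
$$\sum_k\Pr[k\text{ ties with }y\text{ on all keys before }f_s]=O(s\,p(y,s)).$$
If $(y,s)$ is rough, this follows from (7) and from (17) for $f_{2s}$. If $(y,s)$ is flat with chart $B$, then both $f_{2r_B}$ and $g_B$ precede $f_s$. We use $f_{2r_B}$ in case (i) of Observation 5, and $g_B$ in case (ii). Either way the sum is $O(\theta_B\rho_B(y))=O(s\,p(y,s))$.

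The scale keys thus contribute at most
$$O(\beta)\sum_{y\in\{z,z'\}}\ \sum_{s:\,y\in A_s}p(y,s)\le O(\beta)\cdot2\Lambda.$$

*Chart keys.* A set $S_i$ of a chart $B$ can separate $z$ from $z'$ only if both have levels in $[t_i,t_{i+1}]$ and some $y\in\{z,z'\}$ lies in $A_{w_i}$. It then does so with probability at most $420/w_i$. A vertex $k$ counted here has $g_B(k)\in\{i,i+1\}$ and ties with $y$ on the independent key $f_{2r_B}$. By Observation 5 and (14), the contribution of $S_i$ is
$$O(\theta_B\rho_B(y)/w_i)=O(\theta_B).$$
Charge this amount to $y$. Each chart charges $y$ for at most two indices $i$.

For a chart $B$ that charges $y$, let $s_B$ be the smallest scale with $\rho_B(y)\le4s_B$. Then $s_B\le r_B$, so $(y,s_B)$ is flat with chart $B$. By Observation 3, different charts give different scales. By minimality, $s_B\le\rho_B(y)\le5w_i$. It follows that
$$p(y,s_B)\ge\theta_B/4\quad\text{and}\quad P(y,s_B)\le P(y,w_i)+3\le\Lambda+3.$$
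Applying the second inequality to the largest $s_B$, we see that the numbers $\theta_B$ of the charts charging $y$ sum to at most $4(\Lambda+3)$. The chart keys therefore contribute $O(1)$. □

## 5 Comparison of the bounds

### 5.1 From distances to betweenness variables

Scale keys with constant parameter need not exist on the whole of $X$. They do exist on any four nodes, and they can be chosen consistently on triples.

Let $Q$ consist of three or four nodes. Every semimetric on at most four points is a nonnegative combination of cut semimetrics [11]. So there are weights $\lambda_S=\lambda_{Q\setminus S}\ge0$, for $\emptyset\ne S\subsetneq Q$, such that $\delta_s(y,z)$ is the total weight of the sets that separate $y$ from $z$.

Let each $S$ arrive according to an independent Poisson process on $[0,1]$ of rate $420\lambda_S/s$. Define $f_s(y)$ as the string of bits that records, in order of arrival, whether $y\in S$. Strings are compared lexicographically. Then
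$$\Pr[f_s(y)=f_s(z)]=e^{-420\,\delta_s(y,z)/s}.$$
This gives (16) with $\beta=420$, and it gives (17) by (13).

Restrict this experiment to a triple and ignore the arrivals that are constant on it. Each remaining arrival isolates one of the three nodes. The three rates of isolation are determined by the three $\delta_s$-distances, and the isolated node receives bit $0$ or $1$ with equal probability. Hence the distribution of the order induced on a triple depends neither on $Q$ nor on the choice of $\lambda$.

For distinct nodes $y,k,z$, let $x_{ykz}$ be the probability that $k$ lies between $y$ and $z$ in this distribution. On any three or four nodes, $x$ is an average of betweenness vectors of arrangements. In particular, (3) and (4) hold for all nodes.

**Proposition 4** *The vector $x$ satisfies the star inequalities (2).*

*Proof* Fix $o$ and $S$. By (3), inequality (2) is equivalent to
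$$\sum_{\{i,j\}\subseteq S}x_{ioj}\le\lfloor|S|^2/4\rfloor. \tag{18}$$
We prove this conditionally on the chart keys before their signs are applied. Call the chart keys and the final numbering the *signed keys*.

For $i\in S$, let $\tau_i$ be the first signed key on which $i$ and $o$ differ. Let $\varepsilon_i\in\{-1,1\}$ be the sign of their difference on that key, before the random sign is applied. Let $q_i$ be the probability that $i$ and $o$ tie on all scale keys before $\tau_i$. These quantities depend only on $o$ and $i$.

In the experiment on $\{o,i,j\}$, let $\xi_i,\xi_j\in\{-1,1\}$ record the sides of $o$ on which $i$ and $j$ fall. Then $x_{ioj}=(1-\mathbb E\,\xi_i\xi_j)/2$. Condition further on the arrival times and on the nodes that the arrivals isolate. There are three cases.

- If $i$ and $j$ are first distinguished from $o$ at different bits or keys, then $\xi_i\xi_j$ has conditional mean $0$.
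- If they are first distinguished from $o$ at the same bit, then $\xi_i\xi_j=1$.
- If they are first distinguished from $o$ at the same signed key, then $\xi_i\xi_j=\varepsilon_i\varepsilon_j$.

Thus $\mathbb E\,\xi_i\xi_j\ge0$ when $\tau_i\ne\tau_j$.

Suppose that $\tau_i=\tau_j$. For $y\in\{o,i,j\}$, let $\alpha_y$ be the probability that no arrival before this key isolates $y$. The three events are independent, so $q_i=\alpha_o\alpha_i$ and $q_j=\alpha_o\alpha_j$. Therefore
$$\mathbb E\,\xi_i\xi_j\ \ge\ \alpha_i\alpha_j\big(1-\alpha_o+\varepsilon_i\varepsilon_j\alpha_o\big)\ \ge\ \varepsilon_i\varepsilon_j\,\alpha_o^2\alpha_i\alpha_j\ =\ \varepsilon_i\varepsilon_jq_iq_j.$$
The second inequality follows from $1\ge\alpha_o^2$ for equal signs and from $(1-\alpha_o)^2\ge0$ for opposite signs.

Now choose an independent uniform sign $\zeta_\tau$ for each signed key $\tau$. Given these, choose independent $\eta_i\in\{-1,1\}$, $i\in S$, with means $\zeta_{\tau_i}\varepsilon_iq_i$. We have shown that $\mathbb E\,\xi_i\xi_j\ge\mathbb E\,\eta_i\eta_j$, that is, $x_{ioj}\le\Pr[\eta_i\ne\eta_j]$. A bipartition of $S$ separates at most $\lfloor|S|^2/4\rfloor$ pairs, and (18) follows. □

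*Proof of Theorem 1* Carry out the construction for $d$ on the complete graph $K_n$. By Proposition 4 and the discussion before it, the restriction of $x$ to $V$ lies in $R_n$.

Let $k\in V\setminus\{i,j\}$. By (4), $x_{ikj}$ is at most the sum of $x_{zkz'}$ over the edges $\{z,z'\}$ of the path that replaces $\{i,j\}$. This path has at most $9d_{ij}$ edges. Summing over $k$ and applying Proposition 3 gives $d^x_{ij}\le1+O(d_{ij})=O(d_{ij})$. This proves the first assertion and the upper bound on $\mathrm{Btw}(G)$.

Conversely, let $x\in R_n$. By (4) and $x_{ihj}\le1$,
$$d^x_{ij}\le2+\sum_{k\ne i,j,h}(x_{ikh}+x_{hkj})\le d^x_{ih}+d^x_{hj}.$$
By (2), $\sum_{i\in S}d^x_{oi}\ge|S|+\lfloor(|S|-1)^2/4\rfloor=\lfloor(|S|+1)^2/4\rfloor$. So $d^x$ is a spreading metric, and $\mathrm{Dist}(G)\le\mathrm{Btw}(G)$. □

### 5.2 Pentagonal inequalities

The metric of $K_{2,3}$ violates a pentagonal inequality by a factor $4/3$. We construct a graph in which this factor is gained at $J$ successive scales.

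*Proof of Theorem 2* Let $L:=2^J$. Put $N_L:=2$ and $N_v:=6\cdot3^J\sum_{t>v}N_t$ for $v=L-1,\dots,0$. Let $N:=\sum_tN_t$. The vertex set $V$ consists of all words of length $N$ over $\{0,\dots,L\}$ that contain each letter $t$ exactly $N_t$ times. Thus $n\ge N\ge72\cdot9^J$. The *support* of a word is the set of its nonzero positions. Its size is $N/(1+6\cdot3^J)$, which is at most $N/3$ and at most $N/L$.

A *swap* is an unordered pair of distinct letters. Let $M$ be a multiset of swaps. Two words have *type* $M$ if one is obtained from the other by performing the swaps of $M$ on disjoint pairs of positions. Permutations of the positions act transitively on the pairs of words of a given type.

Let $M_0$ contain $N_t/2$ copies of $\{t,0\}$ for each $t\ge1$. To obtain $M_{j+1}$ from $M_j$, take each swap $\{t,t'\}$ with $t>t'$ and put $u:=\lfloor(t+t')/2\rfloor$. Replace the swap by $\{t,u\}$ and, if $u>t'$, two copies of $\{u,t'\}$. The letters of a swap in $M_j$ differ by at most $2^{J-j}$. Let $E$ consist of the pairs of type $M_J$.

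We first construct five words for each $j<J$. Give each swap $\{t,t'\}$ of $M_j$ its own block of six positions, filled as follows.

$$\begin{array}{c|cccccc}
a_1&u&u&u&t&t'&t'\\
a_2&u&u&u&t'&t&t'\\
b_1&t&t'&t'&u&u&u\\
b_2&t'&t&t'&u&u&u\\
b_3&t'&t'&t&u&u&u
\end{array}$$

A swap $\{t,0\}$ of $M_0$ has at most $3^j$ descendants in $M_j$. In each word, their blocks contain the letter $t$ once and otherwise only smaller letters. So the blocks use a letter $v$ at most
$$N_v/2+6\cdot3^J\sum_{t>v}N_t/2\le N_v$$
times. We may therefore fill the remaining positions identically in all five words and obtain members of $V$. The pair $\{a_1,a_2\}$ and the three pairs among $b_1,b_2,b_3$ have type $M_j$. The six remaining pairs have type $M_{j+1}$.

Two words with disjoint supports are joined by two steps of type $M_0$, each of which moves half the copies of every nonzero letter. For any two words there is a third whose support avoids both of theirs. Hence any two words are joined by at most four steps of type $M_0$. Each step of type $M_j$ can be replaced by two of type $M_{j+1}$, so $G=(V,E)$ is connected.

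Let $x$ attain $\mathrm{Btw}^+(G)$. By averaging, we may assume that $x$ is invariant under permutations of the positions. Then $d^x$ has a common value $D_j$ on the pairs of type $M_j$. By (3), the average of $d^x$ over all pairs is $(n+1)/3$. Since $d^x$ is a metric, $D_0\ge n/12$.

Sum (5) for the five words above over all other vertices $k$. Each of the four distances on the left exceeds its sum by at most $4$. Thus $4D_j\le6D_{j+1}+16$, which is the same as $D_j+8\le\frac32(D_{j+1}+8)$. Consequently,
$$\mathrm{Btw}^+(G)=|E|\,D_J\ge|E|\left(\Big(\frac23\Big)^J\frac n{12}-8\right)\ge|E|\,\Big(\frac23\Big)^J\frac n{24}.$$

For the distance bound, define $d_{yz}:=(n/L)\max_i|y_i-z_i|$. Every edge has length $n/L$, and all nonzero distances are at least $n/L\ge1$. If $d_{oy}<n$, then the letters $L$ of $y$ lie in the support of $o$. By symmetry, this holds for at most $n/L$ words $y$.

If $|S|\le2n/L$, the left side of (1) is at least $\max\{|S|,|S|^2/2\}$. If $|S|>2n/L$, at least half of $S$ is at distance $n$ from $o$, and the same bound holds. This bound is at least $\lfloor(|S|+1)^2/4\rfloor$. So $d$ is a spreading metric, and $\mathrm{Dist}(G)\le|E|\,n/2^J$. □

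### 5.3 Graphs with an excluded minor

We use the following result of Conroy and Filtser [9, Theorem 2]. There are absolute constants $c_1,c_2>0$ such that, for every $K_h$-minor-free graph with positive edge lengths and every $\Delta>0$, there is a random partition of the vertices with two properties. Any two vertices in one part are at distance at most $\Delta$. For $0\le\varepsilon\le c_1$, each ball of radius $\varepsilon\Delta$ lies in a single part with probability at least $e^{-c_2\varepsilon\log h}$. In particular, two vertices at distance $\varepsilon\Delta$ are separated with probability $O(\varepsilon\log h)$, for every $\varepsilon\ge0$.

*Proof of Theorem 3* Let $d$ attain $\mathrm{Dist}(G)$, and construct $X$ from $G$. As a subdivision of $G$, the graph $X$ has no $K_h$ minor. For each scale $s$, contract the edges of $\delta_s$-length zero and take such a partition with $\Delta=s/500$. Let $f_s(y)$ be the index of the part that contains $y$.

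Then (16) holds with $\beta=O(\log h)$. By (13), two nodes in one part have $\delta$-distance less than $s$, so (17) holds as well. The rule of Sect. 4.2 now orders all nodes of $X$ at once.

Restrict this order to $V$. A vertex between the ends of an edge $\{i,j\}\in E$ lies between the ends of some edge of the path that replaces it. By Proposition 3, the expected length of $\{i,j\}$ is $O(\log h)\,d_{ij}$. Multiply by $c_{ij}$ and sum over $E$. □

Truncating $d$ at $n$ preserves (1), so $X$ can be taken of polynomial size. For planar graphs, the partitions of [16] can be sampled in polynomial time. The proof then gives a randomized polynomial-time algorithm with constant expected approximation ratio.

### 5.4 Concluding remarks

On every graph, the triangle, cycle and star constraints of [6] improve the distance bound by at most a constant factor. Pentagonal inequalities can improve both bounds by an arbitrarily large factor, although the graphs of Theorem 2 are enormous.

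We have not tried to optimize the constant in Theorem 1, and its best value remains open. The inequalities (5) involve six vertices, so we also leave open whether Theorem 1 extends to all valid inequalities on five. Finally, pentagonal inequalities can be imposed directly on the distance variables. We do not know whether the resulting bound is always within a constant factor of $\mathrm{Btw}^+(G)$.

## References

1. Amaral, A.R.S.: A new lower bound for the single row facility layout problem. Discr. Appl. Math. **157**, 183–190 (2009)
2. Anand, A.: Greedy region growing: improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237 (2026)
3. Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. **36**, 157–173 (1986)
4. Bornstein, C.F., Vempala, S.: Flow metrics. Theor. Comput. Sci. **321**, 13–24 (2004)
5. Caprara, A., Letchford, A.N., Salazar, J.J.: Decorous lower bounds for minimum linear arrangement. INFORMS J. Comput. **23**, 26–40 (2011)
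6. Caprara, A., Oswald, M., Reinelt, G., Schwarz, R., Traversi, E.: Optimal linear arrangements using betweenness variables. Math. Prog. Comp. **3**, 261–280 (2011)
7. Charikar, M., Hajiaghayi, M.T., Karloff, H., Rao, S.: $\ell_2^2$ spreading metrics for vertex ordering problems. Algorithmica **56**, 577–604 (2010)
8. Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali–Adams relaxations. In: Proceedings of the 41st ACM Symposium on Theory of Computing, pp. 283–292 (2009)
9. Conroy, J., Filtser, A.: How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. arXiv:2504.00278 (2025)
10. David, G., Semmes, S.: Analysis of and on Uniformly Rectifiable Sets. American Mathematical Society, Providence (1993)
11. Deza, M.M., Laurent, M.: Geometry of Cuts and Metrics. Springer, Berlin (1997)
12. Even, G., Naor, J., Rao, S., Schieber, B.: Divide-and-conquer approximation algorithms via spreading metrics. J. ACM **47**, 585–616 (2000)
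13. Feige, U., Lee, J.R.: An improved approximation ratio for the minimum linear arrangement problem. Inf. Process. Lett. **101**, 26–29 (2007)
14. Janfaza, A., Qaempanah, M.: Approximating static and offline dynamic minimum linear arrangement. arXiv:2612.36378 (2026)
15. Jones, P.W.: $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. Acta Math. **150**, 137–152 (1983)
16. Klein, P., Plotkin, S.A., Rao, S.: Excluded minors, network decomposition, and multicommodity flow. In: Proceedings of the 25th ACM Symposium on Theory of Computing, pp. 682–690 (1993)
17. Lee, J.R., Raghavendra, P.: Coarse differentiation and multi-flows in planar graphs. Discr. Comput. Geom. **43**, 346–362 (2010)
18. Rao, S., Richa, A.W.: New approximation techniques for some linear ordering problems. SIAM J. Comput. **34**, 388–404 (2005)
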